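# The best worst-case convergence factor of HSS-type methods for saddle point and other split problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best convergence factor that can be guaranteed by any method built from the solves of the Hermitian and skew-Hermitian splitting (HSS) iteration and its relaxed versions. Part of the coefficient matrix is known. The remaining diagonal blocks are accessed in rounds, by applying arbitrary functions of them to vectors. These blocks range independently over classes closed under direct sums and unitary similarity. Suppose that the best norm bound $\rho$ for a stationary Peaceman–Rachford iteration is less than one. Under a closedness condition, we prove that no method, even an adaptive and randomized one, can guarantee a relative error below $\rho^{k+1}$ after $k$ rounds on problems of large order. We compute $\rho$ for saddle point problems, for the HSS splitting and for noncommuting alternating direction splittings. For symmetric saddle point problems with given spectral bounds, the conjugate gradient method with a limiting case of the REHSS preconditioner attains the optimal factor.

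**Keywords:** Saddle point problems, HSS preconditioner, Alternating direction method, Krylov subspace method, Lower bound.

**MSC:** 65F08, 65F10, 68Q17.

## 1. Introduction

Consider the saddle point problem

$$
\mathcal Au=\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is positive definite, but not necessarily symmetric, and $B\in\mathbb R^{m\times n}$ has rank $m<n$. Incompressible flow and constrained optimization are the usual sources of such systems [4].

Bai, Golub and Ng [1] introduced the HSS iteration for a matrix $H+S$ with $H$ Hermitian positive definite and $S$ skew-Hermitian. They bounded its convergence factor by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number of $H$. Benzi and Golub [3] turned it into a GMRES preconditioner for (1.1). Relaxed versions followed, among them the RHSS preconditioner of Cao et al. [6] and the REHSS preconditioner of Salkuyeh and Masoudi [18].

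These methods all use the same operations, namely shifted solves with the parts of the matrix. Comparing one variant with another leaves open how fast the best method of this kind can be. The question is older for the alternating direction iteration [15]. There, varying the shifts gives a large gain for commuting matrices, but the analysis fails without commutativity [5].

We answer this question in the worst case. Our main result, Corollary 1, says that for the classes defined in Section 2 the best factor of any method is that of a stationary iteration. Varying shifts, Krylov acceleration, solves with many shifts in parallel and randomization cannot improve it. In particular, we obtain the following.

- For (1.1), the optimal factor is $\tan(\theta/2)$, where $\theta<\pi/2$ is the largest angle by which the admissible matrices $A$ turn a vector (Theorem 4).
- For symmetric $A$, with spectral bounds on $A$, $BB^T$ and $BA^{-1}B^T$, a limiting case of REHSS is optimal (Theorem 5).
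- The bound of [1] is optimal among all methods when $S$ may be large enough. For smaller $S$, the optimal factor has another closed form (Theorem 6).
- Without commutativity, a single pair of shifts is optimal for the alternating direction splitting (Theorem 7).

The stationary iterations are of a known type [11, 12, 15]. The new statement is that nothing else does better.

The closest earlier results are the following. Nemirovsky [14] proved optimality of Krylov methods among deterministic methods that multiply by one matrix. Dereziński, Epperly and Meyer [8] treat randomized methods of that kind, up to constant factors in the number of products. For proximal oracles, which contain shifted solves, lower bounds of the right order are given by Woodworth and Srebro [20] and, for bilinear saddle point problems, by Zhang, Hong and Zhang [21]. Tight factors for the Douglas–Rachford family itself are derived in [9, 17]. Zhang and White [22] showed that GMRES does not improve the worst-case order of ADMM on quadratic problems. Our bound has the exact factor, applies to all methods, and allows nonnormal matrices.

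The proofs use three existing ideas. We describe a class by $2\times2$ Gram matrices, as in the work of Wielandt [19] and Davis [7] and in performance estimation [17]. The separation argument is a form of the S-procedure [13]. Conditioning a Haar matrix on its observed products is used in [8, 16].

Throughout, the field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and "unitary" means orthogonal if $\mathbb F=\mathbb R$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, and $\preceq$ is the semidefinite order.

Section 2 reviews the preconditioners and defines the model. Section 3 proves the main result. Section 4 applies it to (1.1), Section 5 gives further examples, and Section 6 concludes.

## 2. A review of the HSS-type preconditioners and a common model

### 2.1. The HSS preconditioner and its relaxed versions

Let $A$ be symmetric, and let $\mathcal H=\operatorname{diag}(A,0)$ and $\mathcal S=\mathcal A-\mathcal H$. Up to scalar factors, the three preconditioners are

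$$
\mathcal P_{HSS}=(\alpha I+\mathcal H)(\alpha I+\mathcal S),\qquad
\mathcal P_{RHSS}=\begin{bmatrix}A&0\\0&\alpha I\end{bmatrix}\begin{bmatrix}\alpha I&B^T\\-B&0\end{bmatrix},
$$

$$
\mathcal P_{REHSS}=\begin{bmatrix}A&0\\0&I\end{bmatrix}\begin{bmatrix}I&B^T\\-B&\alpha I\end{bmatrix}.
$$

By [18, Theorem 2], the eigenvalues of $\mathcal P_{REHSS}^{-1}\mathcal A$ are $1$ and the eigenvalues of

$$
\hat A_\alpha=(\alpha I+BB^T)^{-1}\Sigma,\qquad \Sigma=BA^{-1}B^T.\tag{2.1}
$$

In each case, $A$ enters only through products and shifted solves.

### 2.2. Classes of problems and methods

We consider block systems

$$
\big(K-\operatorname{diag}(0,Y_1,\dots,Y_\ell)\big)u=b,\tag{2.2}
$$

with square diagonal blocks numbered $0,1,\dots,\ell$. Block $0$ may be empty. If it is not, we assume that block column $0$ of $K$ has full column rank. We call $K$ the *known* matrix and $Y_1,\dots,Y_\ell$ the *hidden* matrices.

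Problem (1.1) has this form with $u_1=x$, $u_0=y$, $Y_1=-A$ and $K=\begin{bmatrix}0&B^T\\-B&0\end{bmatrix}$. A nonzero $(2,2)$-block gives $\ell=2$. For $H+S$, we may take $K=H$ and $Y_1=-S$, or exchange the two.

The matrix $K$ ranges over a nonempty class $\mathcal K$ that is closed under blockwise direct sums. Each $Y_j$ ranges independently over a nonempty class $\mathcal Y_j$ that is closed under direct sums and unitary similarity. Bounds on eigenvalues of normal matrices, on singular values or on the field of values all define such classes.

A *method* knows $K$, $b$ and the classes, and it may perform any randomized computation with them. It learns about the hidden matrices in *rounds*. In each round it submits at most $r$ queries $(j,\phi,v)$, chosen from what it has seen, and receives the vectors $\phi(Y_j)v$. Here $\phi$ is any rule satisfying

$$
\phi(TYT^*)=T\phi(Y)T^*\quad(T\text{ unitary}),\qquad \phi(I\otimes Y)=I\otimes\phi(Y).\tag{2.3}
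$$

This includes products, shifted solves and all other matrix functions of $Y$, of $Y^*$, and of the Hermitian and skew-Hermitian parts of $Y$. A complex query to a real matrix is split into real queries in the same round. The number $r$ is arbitrary, but it is fixed before the problem is chosen.

A step of left preconditioned GMRES with any preconditioner of Section 2.1 costs one round. The model does not cover methods that read the entries of a hidden matrix, such as incomplete factorizations.

## 3. The optimal convergence factor

For a polynomial $p_j(z)=p_{j1}z+p_{j0}$, write

$$
p_j[u]=p_{j1}(Ku)_j+p_{j0}u_j.
$$

A *certificate with factor $t$* consists of pairs $p_j,q_j$ of linearly independent polynomials of degree at most one, $j=1,\dots,\ell$, such that

$$
\sum_{j=1}^\ell\|p_j[u]\|^2\le t^2\sum_{j=1}^\ell\|q_j[u]\|^2\qquad\text{for all }K\in\mathcal K\text{ and all }u\text{ with }(Ku)_0=0,\tag{3.1}
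$$

$$
\|q_j(Y)w\|\le\|p_j(Y)w\|\qquad\text{for all }Y\in\mathcal Y_j\text{ and all }w.\tag{3.2}
$$

Let $\rho$ be the infimum of these factors. If $\ell=1$ and block $0$ is empty, this is the familiar bound

$$
\rho=\inf_R\ \sup_{K\in\mathcal K}\|R(K)\|\ \sup_{Y\in\mathcal Y_1}\|R(Y)^{-1}\|,\tag{3.3}
$$

where $R=p/q$ runs over the Möbius maps and $R(Y)^{-1}$ means $q(Y)p(Y)^{-1}$.

A certificate defines the stationary iteration

$$
(Ku^{k+1})_0=b_0,\qquad q_j[u^{k+1}]=q_j(Y_j)p_j(Y_j)^{-1}\big(p_j[u^k]-p_{j1}b_j\big)+q_{j1}b_j,\tag{3.4}
$$

which uses one round per step. Define the matrix $Q$ by $(Qu)_0=(Ku)_0$ and $(Qu)_j=q_j[u]$.

**Theorem 1.** *Let a certificate with factor $t<1$ be given. Then $Q$, the matrices $p_j(Y_j)$ and the system (2.2) are nonsingular. If $(Ku^0)_0=b_0$, then the iterates (3.4) satisfy*

$$
\|Q(u-u^k)\|\le t^k\|Q(u-u^0)\|.
$$

*Proof.* If $p_j(Y_j)w=0$, then $q_j(Y_j)w=0$ by (3.2). Linear independence gives $w=0$.

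If $Qv=0$, then (3.1) gives $p_j[v]=0$. Hence $v_j=0$ and $(Kv)_j=0$ for $j\ge1$. The rank assumption now gives $v_0=0$.

A solution $u$ of (2.2) satisfies

$$
p_j[u]=p_j(Y_j)u_j+p_{j1}b_j,\qquad q_j[u]=q_j(Y_j)u_j+q_{j1}b_j,
$$

so it is a fixed point of (3.4). The errors $e^k=u-u^k$ therefore satisfy $(Ke^k)_0=0$ and

$$
q_j[e^{k+1}]=q_j(Y_j)p_j(Y_j)^{-1}p_j[e^k].
$$

By (3.2) and (3.1), $\|Qe^{k+1}\|\le t\|Qe^k\|$. Taking $b=0$ and $u^0=0$ shows that the homogeneous system has only the zero solution. ∎

We now turn to lower bounds. Put $G(v,w)=[v,w]^*[v,w]\in\mathbb F^{2\times2}$ and define

$$
\mathcal G=\big\{\big(G((Kv)_j,v_j)\big)_{j=1}^\ell:\ K\in\mathcal K,\ (Kv)_0=0\big\},\qquad
\mathcal G_j=\{G(Yw,w):\ Y\in\mathcal Y_j\}.
$$

Gram matrices add under direct sums, so these sets are convex cones. A *witness at level* $t\in(0,1)$ consists of a nonzero tuple $(G_j)\in\mathcal G$ and matrices $G_j'\in\mathcal G_j$ such that

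$$
t^2G_j'\preceq G_j\preceq G_j',\qquad j=1,\dots,\ell.\tag{3.5}
$$

We will use a witness to embed the following problem in (2.2).

**Lemma 1.** *Let $0<t,\eta<1$, let $c\in\mathbb F^N$ be a fixed unit vector, and let $U$ be a Haar distributed unitary matrix of order $N$. Put*

$$
\xi=(I-tU)^{-1}Uc.
$$

*Suppose that $\hat\xi$ is computed from $s$ rounds, each containing at most $r$ products with $U$ or $U^*$. If $N$ exceeds a polynomial in $s$, $r$, $\eta^{-1}$ and $(1-t)^{-1}$, then with probability at least $1-\eta$,*

$$
\|\xi-\hat\xi\|\ge(1-\eta)\,t^s\|\xi\|.
$$

*Proof.* By conditioning on the random choices of the procedure, we may assume that it is deterministic. Put $c_i=U^ic$. Then

$$
\xi=\sum_{i=0}^{s-1}t^ic_{i+1}+t^sU^s\xi.
$$

Write $\hat\xi=\sum_{i=0}^{s-1}t^ic_{i+1}+t^s\zeta$, and let $e$ be a unit vector whose span contains $\zeta$.

Let $J=\lceil(1-t)^{-1}\ln(4/(\eta(1-t)))\rceil$. We extend the procedure to $s+J$ rounds. In round $i$ we add the product $Uc_{i-1}$. Then $\zeta$ and $e$ are determined after round $s$, and in round $s+1$ we also add $Ue$. The total number of products is at most $D=s(r+1)+J+1$. Put $\epsilon=\sqrt{D/(N-D)}$.

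At any time, the answers determine $U$ on the span $V$ of the arguments of the products with $U$ and the results of the products with $U^*$. Conditionally on the answers, $U$ restricts to a uniformly distributed isometry from $V^\perp$ onto $(UV)^\perp$. This follows by induction from the invariance of the Haar measure, since each argument is a function of earlier answers.

Let $V_i$ be this space after round $i$, let $\Pi_V$ denote the orthogonal projector onto $V$, and put

$$
\delta_i=\big(\mathbb E\|\Pi_{V_i}c_i\|^2\big)^{1/2},\qquad\delta_0=0.
$$

We claim that $\delta_i\le\delta_{i-1}+2\epsilon$.

In round $i$, answer the products with $U$ first. Their arguments and $V_{i-1}$ span a space $V_i^+$ that is determined before the round. We have

$$
c_i=U\Pi_{V_{i-1}}c_{i-1}+U(I-\Pi_{V_{i-1}})c_{i-1}.
$$

The first term has root mean square norm $\delta_{i-1}$. Given the earlier rounds, the second has length at most one and a uniformly distributed direction in a space of dimension at least $N-D$. Since $\dim V_i^+\le D$, we get

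$$
\big(\mathbb E\|\Pi_{V_i^+}c_i\|^2\big)^{1/2}\le\delta_{i-1}+\epsilon.
$$

Now condition on these answers as well, so that $c_i$ is known. Let $Z$ be the span of the components orthogonal to $UV_i^+$ of the arguments of the products with $U^*$. Then $Z$ is known and $V_i=V_i^+\oplus U^*Z$. Moreover, $U^*Z$ is a uniformly distributed subspace of $(V_i^+)^\perp$ of dimension at most $D$. It contributes at most $\epsilon$, which proves the claim.

Thus $\delta_i\le2i\epsilon$. Since $e\in V_i$ for $i>s$ and $U^s\xi=\sum_{i\ge0}t^ic_{s+1+i}$, we obtain

$$
\big(\mathbb E|e^*U^s\xi|^2\big)^{1/2}\le\frac{2(s+J)\epsilon+t^J}{1-t}\le\frac\eta2,
$$

provided that $N\ge D+64D(s+J)^2\eta^{-2}(1-t)^{-2}$.

Also $\|\xi\|\ge1/(1+t)\ge1/2$. By Markov's inequality, $|e^*U^s\xi|^2\le\eta/4\le\eta\|\xi\|^2$ with probability at least $1-\eta$. On this event,

$$
\|\xi-\hat\xi\|^2=t^{2s}\|U^s\xi-\zeta\|^2\ge t^{2s}\big(\|\xi\|^2-|e^*U^s\xi|^2\big)\ge(1-\eta)t^{2s}\|\xi\|^2.\qquad∎
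$$

**Theorem 2.** *Assume that the systems (2.2) in the given classes are nonsingular. Suppose that there is a witness at level $t$, whose tuple $(G_j)$ comes from $K^\circ\in\mathcal K$. Let $k\ge0$, $r\ge1$ and $0<\eta<1$. Then there is a random problem in the classes, with $b_0=0$ and with $K$ a direct sum of copies of $K^\circ$, such that the output $\hat u$ of any method using $k$ rounds satisfies*

$$
\|u-\hat u\|\ge(1-\eta)\,t^{k+1}\|u\|\tag{3.6}
$$

*with probability at least $1-\eta$. For a fixed witness, the order of the problem is polynomial in $k$, $r$ and $\eta^{-1}$.*

*The same statement holds for each seminorm $\|\Theta\,\cdot\|$, where $\Theta$ applies one fixed matrix $\Theta^\circ$ to each copy. In particular, it holds for the norm $\|Q\,\cdot\|$ of any certificate.*

*Proof.* Let $G_j=G((K^\circ v)_j,v_j)$ with $(K^\circ v)_0=0$, and let $G_j'=G(Y_j^\circ w_j,w_j)$. Replace $K^\circ$ and $Y_j^\circ$ by direct sums of copies, padding the vectors with zeros and extending $\Theta^\circ$ accordingly. In this way we may assume that $Y_j^\circ$ has the order of block $j$ of $K^\circ$, and that this order is at least four.

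By (3.5), we may define

$$
E_j=\Big(\frac{G_j'-G_j}{1-t^2}\Big)^{1/2},\qquad F_j=\Big(\frac{G_j-t^2G_j'}{1-t^2}\Big)^{1/2}.
$$

Then $E_j^2+F_j^2=G_j'$ and $t^2E_j^2+F_j^2=G_j$. Two matrices of the same size with the same Gram matrix differ by a unitary left factor. Hence there is a unitary $W_j$ such that, after a unitary similarity of $Y_j^\circ$,

$$
[(K^\circ v)_j,\ v_j]=W_j\begin{bmatrix}tE_j\\F_j\\0\end{bmatrix},\qquad
[Y_j^\circ w_j,\ w_j]=W_j\begin{bmatrix}E_j\\F_j\\0\end{bmatrix}.
$$

Let $P_j$ be the orthogonal projector onto the span of the first two columns of $W_j$, and put $P_j'=I-P_j$. Then

$$
[(K^\circ v)_j,\ v_j]=(tP_j+P_j')\,[Y_j^\circ w_j,\ w_j].\tag{3.7}
$$

Take $U$, $c$ and $\xi$ as in Lemma 1. Let $K$ be the blockwise direct sum of $N$ copies of $K^\circ$, and put

$$
T_j=U^*\otimes P_j+I\otimes P_j',\qquad Y_j=T_j(I\otimes Y_j^\circ)T_j^*.
$$

The matrix $T_j$ is unitary, so $Y_j\in\mathcal Y_j$. With $\Phi=\phi(Y_j^\circ)$, property (2.3) gives

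$$
\phi(Y_j)=I\otimes(P_j\Phi P_j+P_j'\Phi P_j')+U^*\otimes P_j\Phi P_j'+U\otimes P_j'\Phi P_j.\tag{3.8}
$$

The last two coefficient matrices have rank at most two. A query can therefore be answered by four products with $U$ or $U^*$, all in one round.

Since $U^*\xi=t\xi+c$, every vector $z$ satisfies

$$
T_j(\xi\otimes z)=\xi\otimes(tP_j+P_j')z+c\otimes P_jz.
$$

Insert this in the identity $Y_jT_j(\xi\otimes w_j)=T_j(\xi\otimes Y_j^\circ w_j)$ and use (3.7). The result is

$$
\xi\otimes(K^\circ v)_j-Y_j(\xi\otimes v_j)=Y_j(c\otimes P_jw_j)-c\otimes P_jY_j^\circ w_j.
$$

Define $b_j$ to be the right-hand side, and put $b_0=0$. Then the solution of (2.2) has the blocks $u_j=\xi\otimes v_j$, $j=0,\dots,\ell$.

By (3.8), the vector $b$ can be formed in one preliminary round. The whole method can thus be simulated with $k+1$ rounds of at most $4\max(r,\ell)$ products with $U$ or $U^*$.

Finally, put $z=\Theta^\circ v$, so that $\Theta u=\xi\otimes z$. The Euclidean norm corresponds to $\Theta^\circ=I$. If $z=0$, there is nothing to prove. Otherwise let $\hat\xi=(I\otimes z^*)\Theta\hat u/\|z\|^2$. Then

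$$
\|\Theta(u-\hat u)\|\ge\|z\|\,\|\xi-\hat\xi\|,\qquad\|\Theta u\|=\|z\|\,\|\xi\|,
$$

and Lemma 1 with $s=k+1$ completes the proof. ∎

The next theorem shows that there is no gap between certificates and witnesses.

**Theorem 3.** *Assume that $0<\rho<1$ and that the cones $\mathcal G,\mathcal G_1,\dots,\mathcal G_\ell$ are closed. Then there is a witness at level $\rho$.*

*Proof.* Let $0<t<\rho$, and suppose that there is no witness at level $t$. Consider the set of all tuples

$$
\big(G_j-t^2G_j',\ G_j'-G_j\big)_{j=1}^\ell,\qquad(G_j)\in\mathcal G,\quad G_j'\in\mathcal G_j.
$$

It is a closed convex cone, being the image of one under an invertible linear map. By assumption it contains no nonzero tuple of positive semidefinite matrices. We may therefore separate it strictly from the compact convex set of semidefinite tuples of total trace one. This gives positive definite $2\times2$ matrices $\Lambda_j,\Lambda_j'$ with

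$$
\sum_j\operatorname{tr}\Lambda_j(G_j-t^2G_j')+\sum_j\operatorname{tr}\Lambda_j'(G_j'-G_j)\le0.
$$

The cones vary independently and contain zero. Hence

$$
\sum_j\operatorname{tr}(\Lambda_j-\Lambda_j')G_j\le0\ \text{ on }\mathcal G,\qquad
\operatorname{tr}(\Lambda_j'-t^2\Lambda_j)G'\le0\ \text{ on }\mathcal G_j.\tag{3.9}
$$

Identify a polynomial $p_1z+p_0$ with the vector $p=(p_1,p_0)^T$, so that $\|p_1v+p_0w\|^2=p^*G(v,w)p$. For each $j$ we construct a linearly independent pair that satisfies (3.2) and

$$
p_jp_j^*-t^2q_jq_j^*\preceq\Lambda_j-\Lambda_j'.\tag{3.10}
$$

By simultaneous diagonalization, there are a basis $a,d$ of $\mathbb F^2$ and numbers $0<\lambda\le\nu$ such that

$$
\Lambda_j=aa^*+dd^*,\qquad\Lambda_j'=\lambda aa^*+\nu dd^*.
$$

Since $\mathcal G_j\ne\{0\}$, the second inequality in (3.9) forces $\lambda\le t^2$.

If $\nu>t^2$, take

$$
p_j=\sqrt{1-\lambda}\;a,\qquad q_j=t^{-1}\sqrt{\nu-t^2}\;d.
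$$

Then (3.10) holds because $t^2-\nu\le1-\nu$. For $G'\in\mathcal G_j$, (3.9) gives

$$
q_j^*G'q_j\le(1-\lambda/t^2)\,a^*G'a\le p_j^*G'p_j,
$$

which is (3.2).

If $\nu\le t^2$, then $\Lambda_j-\Lambda_j'$ is positive definite. Take the $j$th pair of any certificate, and multiply both polynomials by a small positive number. This preserves (3.2) and gives (3.10).

Now (3.10) and the first inequality in (3.9) imply (3.1). We have found a certificate with factor $t<\rho$, which is a contradiction.

Thus there is a witness at every level $t<\rho$. Normalize these witnesses by $\sum_j\operatorname{tr}G_j'=1$ and let $t\to\rho$. By closedness, a subsequence converges to a witness at level $\rho$. ∎

The cones are closed, for example, if each class is generated from a compact set of matrices of bounded order by the operations of Section 2.2. Indeed, the Gram data of the admissible unit vectors then form a compact set on which the total trace is positive. The cone over its convex hull is closed.

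Theorems 1–3 give our main result.

**Corollary 1.** *Assume that $0<\rho<1$ and that the Gram cones are closed.*

*(a) For every $t\in(\rho,1)$, some iteration (3.4) reduces the error by $t^k$ in $k$ rounds, in its norm $\|Q\,\cdot\|$ and for all problems in the classes. If the infimum $\rho$ is attained, one may take $t=\rho$.*

*(b) For every $k$, $r$ and $\eta$, there is a random problem in the classes on which any method using $k$ rounds has relative error at least $(1-\eta)\rho^{k+1}$ with probability at least $1-\eta$. This holds in the Euclidean norm and in each of the norms in (a).*

When $\rho$ is attained, the stationary iteration is thus optimal to within one step. In the examples we exhibit witnesses directly by the following test, so closedness need not be checked.

**Lemma 2.** *Let $K\in\mathcal K$, $(Kv)_0=0$ and $Y_j\in\mathcal Y_j$, and let $p_j,q_j$ be linearly independent. Suppose that, for each $j$,*

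$$
p_j[v]\perp q_j[v],\qquad p_j(Y_j)w_j\perp q_j(Y_j)w_j,
$$

*that these four vectors are nonzero, and that*

$$
\frac{\|p_j[v]\|}{\|q_j[v]\|}\cdot\frac{\|q_j(Y_j)w_j\|}{\|p_j(Y_j)w_j\|}=t<1.
$$

*Then there is a witness at level $t$.*

*Proof.* Scale $w_j$ so that $\|q_j(Y_j)w_j\|=\|q_j[v]\|$. After congruence with the matrix $[p_j,q_j]$, the two Gram matrices are $\operatorname{diag}(t^2\omega,\omega')$ and $\operatorname{diag}(\omega,\omega')$ for some $\omega,\omega'>0$. These satisfy (3.5). ∎

## 4. Application to the saddle point problem

In this section $\mathbb F=\mathbb R$, the matrix $B$ is known, and $A$ is hidden. With $p(z)=\alpha-z$ and $q$ a multiple of $\alpha+z$, iteration (3.4) becomes the following Peaceman–Rachford iteration. Like the preconditioners of Section 2.1, it needs two solves per step.

**Algorithm 1.** Put $x^0=-B^T(BB^T)^{-1}g$ and $y^0=0$. For $k=0,1,\dots$:

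1. Solve $(\alpha I+A)w=\alpha x^k-B^Ty^k+f$.
2. Set $v=2\alpha w-\alpha x^k+B^Ty^k$.
3. Solve $BB^Ty^{k+1}=Bv+\alpha g$.
4. Set $x^{k+1}=(v-B^Ty^{k+1})/\alpha$.

We measure the error by $\|u\|_\alpha^2=\alpha^2\|x\|^2+\|B^Ty\|^2$. The next theorem is stated in terms of the operator angle of Gustafson [10].

**Theorem 4.** *Let $\mathcal C$ be a class of real positive definite matrices that is closed under direct sums and orthogonal similarity. Let $\theta$ be the supremum of the angles between $w$ and $Aw$, for $A\in\mathcal C$ and $w\ne0$. Assume that $0<\theta<\pi/2$, and put $\rho=\tan(\theta/2)$.*

*(a) There is an $\alpha>0$ such that, for all $A\in\mathcal C$ and all $B$ of full row rank, Algorithm 1 satisfies*

$$
\|u-u^k\|_\alpha\le\rho^k\|u\|_\alpha.
$$

*(b) Let $B^\circ$ be any matrix of full row rank with fewer rows than columns. Then (3.6) holds for every $t\in(0,\rho)$, with $A\in\mathcal C$ and with $B$ a direct sum of copies of $B^\circ$. It also holds for $\|\cdot\|_\alpha$, and for the nonzero component $y$ alone. If $\theta$ is attained, one may take $t=\rho$.*

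*Proof.* (a) The points $(\|Aw\|^2,\|w\|^2)$ with $A\in\mathcal C$ and $w^TAw=1$ form a convex set, because $\mathcal C$ is closed under direct sums. This set is disjoint from the open convex set

$$
\{(z_1,z_2):\ z_1,z_2>0,\ z_1z_2>\sec^2\theta\}.
$$

A separating line gives $l_1,l_2\ge0$, not both zero, such that

$$
l_1\|Aw\|^2+l_2\|w\|^2\le2\sqrt{l_1l_2}\,\sec\theta\ w^TAw.
$$

The left-hand side is positive for $w\neq0$, so $l_1l_2>0$. With $\alpha^2=l_2/l_1$, we obtain

$$
\frac{\|(\alpha I-A)w\|^2}{\|(\alpha I+A)w\|^2}\le\frac{\sec\theta-1}{\sec\theta+1}=\rho^2.
$$

Hence $p(z)=\alpha-z$ and $q(z)=(\alpha+z)/\rho$ satisfy (3.2) for $Y=-A$. If $Bx=0$, then $\|\alpha x\pm B^Ty\|=\|u\|_\alpha$, which gives (3.1) with factor $\rho$.

Theorem 1 now yields $\|u-u^k\|_\alpha\le\rho^k\|u-u^0\|_\alpha$. Since $x-x^0$ is the orthogonal projection of $x$ onto $\ker B$, we have $\|u-u^0\|_\alpha\le\|u\|_\alpha$.

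(b) Let $A^\circ\in\mathcal C$ turn a vector $w$ by an angle $\theta'>0$, and put $\alpha'=\|A^\circ w\|/\|w\|$. The vectors $(\alpha'I\mp A^\circ)w$ are the diagonals of a rhombus. They are orthogonal, and the ratio of their lengths is $\tan(\theta'/2)$.

Choose $0\ne x\in\ker B^\circ$ and $y$ with $\|B^{\circ T}y\|=\alpha'\|x\|$. The vectors $\alpha'x\pm B^{\circ T}y$ are orthogonal and have equal lengths. Lemma 2, with $p(z)=\alpha'-z$ and $q(z)=\alpha'+z$, gives a witness at level $\tan(\theta'/2)$. This is also a witness at every lower level. The claim follows from Theorem 2, since $\theta'$ can be taken arbitrarily close to $\theta$. ∎

For symmetric $A$ with spectrum in $[a,\kappa a]$, the Kantorovich inequality gives the attained value $\cos\theta=2\sqrt\kappa/(\kappa+1)$. Hence

$$
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{4.1}
$$

For nonsymmetric $A$ with $w^TAw\ge\mu\|w\|^2$ and $\|A\|\le L$, where $0<\mu<L$, we have $\cos\theta=\mu/L$. This value is attained by a scaled rotation, and $\rho=\sqrt{(L-\mu)/(L+\mu)}$.

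For the Stokes problem one also has bounds on the Schur complement $\Sigma$. The next theorem takes these into account. By the *REHSS–CG method* we mean the conjugate gradient method for $\Sigma y=g+BA^{-1}f$, started at zero and preconditioned by $\alpha I+BB^T$. Its preconditioned matrix is (2.1). We allow $\alpha=0$, and we allow $\alpha=\infty$, which means no preconditioning.

**Theorem 5.** *Consider all problems (1.1) with symmetric $A$ for which the spectra of $A$, $BB^T$ and $\Sigma$ lie in given positive intervals $[a_0,a_1]$, $[\gamma_0,\gamma_1]$ and $[s_0,s_1]$. Assume that*

$$
\kappa=\min\Big\{\frac{a_1}{a_0},\ \frac{s_1}{s_0},\ \frac{\gamma_1}{a_0s_0},\ \frac{a_1s_1}{\gamma_0}\Big\}>1,
$$

*and define $\rho$ by (4.1).*

*(a) For one of the two choices $\alpha=0$ and $\alpha=\infty$, the REHSS–CG method satisfies*

$$
\|y-y^k\|_\Sigma\le2\rho^k\|y\|_\Sigma
$$

*after $k+1$ solves with $A$.*

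*(b) For every $k$, $r$ and $\eta$, there is a random problem in this class on which any method using $k$ rounds satisfies, with probability at least $1-\eta$,*

$$
\|y-\hat y\|_\Sigma\ge(1-\eta)\,\kappa^{-1/2}\rho^{k+1}\|y\|_\Sigma>0.
$$

*Proof.* (a) We have $BB^T/a_1\preceq\Sigma\preceq BB^T/a_0$. Hence the spectrum of $\hat A_0$ lies in $[1/a_1,1/a_0]$, and that of $\Sigma$ lies in

$$
[\max(s_0,\gamma_0/a_1),\ \min(s_1,\gamma_1/a_0)].
$$

For one of these two intervals the ratio of the endpoints is at most $\kappa$. The classical conjugate gradient estimate gives the claim.

(b) The intervals $[a_0,a_1/\kappa]$ and $[s_0,s_1/\kappa]$ are nonempty. As $a$ and $s$ run through them, the product $\kappa as$ runs through $[\kappa a_0s_0,\ a_1s_1/\kappa]$. By the definition of $\kappa$, this interval meets $[\gamma_0,\gamma_1]$. Choose $a$ and $s$ such that $\gamma=\kappa as\in[\gamma_0,\gamma_1]$.

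If $BB^T=\gamma I$ and the spectrum of $A$ lies in $[a,\kappa a]$, then the spectrum of $\Sigma$ lies in $[s,\kappa s]$. All such problems belong to the given class. Apply Theorem 4(b) to them with $B^\circ=[\sqrt\gamma,\ 0]$, and pass from the Euclidean norm of $y$ to the $\Sigma$-norm. ∎

Thus no new combination of these solves can improve the worst-case factor of REHSS on the basis of such spectral bounds. Moreover, (2.1) shows that the ratio of the extreme eigenvalues of $\hat A_\alpha$ is at most

$$
\frac{s_1}{s_0}\cdot\frac{\alpha+\gamma_1}{\alpha+\gamma_0}.
$$

For stable two-dimensional Stokes elements on quasi-uniform meshes, $\gamma_1=O(h^2)$. Every fixed $\alpha>0$ then behaves like $\alpha=\infty$ on fine meshes. This agrees with the insensitivity to $\alpha$ reported in [18].

## 5. Further examples

We call $\rho$ the *optimal factor* of a class if some method converges with factor $\rho$ per round and (3.6) holds with $t=\rho$. In the two-term splittings below, either matrix may be the hidden one. Exchanging the two matrices, and exchanging $p$ with $q$, preserves both (3.3) and the hypothesis of Lemma 2.

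**Theorem 6.** *Consider $(H+S)u=b$, where $H$ is Hermitian with spectrum in $[\mu,L]$, $0<\mu<L$, and $S$ is skew-Hermitian with $\|S\|\le\sigma$, $0<\sigma\le\infty$. Put $\tau=\min(\sigma,\sqrt{\mu L})$. The optimal factor is*

$$
\rho=\sqrt{1+\chi^2}-\chi,\qquad\chi=\frac{\mu L+\tau^2}{\tau(L-\mu)}.
$$

*It is attained by the iteration*

$$
(\alpha I+S)w=(\alpha I-H)u^k+b,\qquad(\beta I+H)u^{k+1}=(\beta I-S)w+b,
$$

*where $\alpha,\beta>0$ are determined by*

$$
\alpha\beta=\tau^2,\qquad\alpha-\beta=\frac{2(\mu L-\tau^2)}{\mu+L}.\tag{5.1}
$$

*Proof.* Take $K=H$, $Y=-S$, $p(z)=z-\alpha$, $q(z)=z+\beta$ and $R=p/q$. Equations (5.1) give $R(\mu)=-R(L)$. Since $R$ increases on $[\mu,L]$, we have $\|R(H)\|\le t_1$, where $t_1=R(L)\in(0,1)$. Moreover,

$$
\|R(-S)^{-1}\|^2\le\sup_{|s|\le\sigma}\frac{\beta^2+s^2}{\alpha^2+s^2}=\frac\beta\alpha.
$$

Indeed, if $\tau=\sigma$, then $\alpha\ge\beta$ and the supremum is attained at $s^2=\alpha\beta$. Otherwise $\alpha=\beta$. After scaling $q$, we have a certificate with factor $t=t_1\sqrt{\beta/\alpha}<1$, and (3.4) is the stated iteration.

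For the witness, take $H^\circ=\operatorname{diag}(\mu,L)$ and $v$ with $q(H^\circ)v=(1,1)^T$. Then $p(H^\circ)v=t_1(-1,1)^T$. Take also

$$
Y^\circ=\begin{bmatrix}0&\tau\\-\tau&0\end{bmatrix},\qquad w=(1,0)^T.
$$

The inner product of $p(Y^\circ)w$ and $q(Y^\circ)w$ is $\tau^2-\alpha\beta=0$, and $\|q(Y^\circ)w\|/\|p(Y^\circ)w\|=\sqrt{\beta/\alpha}$. By Lemma 2 and Theorem 2, $t$ is the optimal factor.

Finally, $R(L)=t_1$ and $R(\mu)=-t_1$ give

$$
L=\frac{\alpha+t_1\beta}{1-t_1},\qquad\mu=\frac{\alpha-t_1\beta}{1+t_1}.
$$

Substitution yields

$$
\chi=\frac{\alpha-t_1^2\beta}{2t_1\sqrt{\alpha\beta}}=\frac12\Big(\frac1t-t\Big),
$$

so $t=\rho$. ∎

If $\sigma\ge\sqrt{\mu L}$, then $\alpha=\beta=\sqrt{\mu L}$ and $\rho$ is (4.1) with $\kappa=L/\mu$. The original HSS iteration, with the parameter of [1], is then optimal among all methods. If $\sigma<\sqrt{\mu L}$, the optimal factor is strictly smaller. It is attained by a two-parameter iteration of the kind studied in [11].

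**Theorem 7.** *Consider $(A_1+\dots+A_d)x=f$, where $A_j$ is Hermitian with spectrum in $[\mu_j,L_j]$ and $0<\mu_j<L_j$. In each of the following cases, the optimal factor is (4.1) with the stated $\kappa$.*

*(a) Let $d=2$, with one matrix known and the other hidden. Then*

$$
\kappa=\frac{(\mu_1+L_2)(\mu_2+L_1)}{(\mu_1+\mu_2)(L_1+L_2)},
$$

*and the factor is attained by a stationary iteration (3.4).*

*(b) Let all $d\ge2$ matrices be hidden, and assume that no length $L_j-\mu_j$ exceeds the sum of the others. Then $\kappa=\sum_jL_j/\sum_j\mu_j$, and the factor is attained by the unpreconditioned conjugate gradient method.*

*Proof.* (a) The points $-L_2,-\mu_2,\mu_1,L_1$ have the same cross ratio as $1,-1,-\rho,\rho$, namely $\kappa=(1+\rho)^2/(1-\rho)^2$. Let $R=p/q$ be the real Möbius map that sends the first four points to the second four. Then $|R|\le\rho$ on $[\mu_1,L_1]$ and $|R|\ge1$ on $[-L_2,-\mu_2]$. This is a certificate with factor $\rho$ for $K=A_1$ and $Y=-A_2$.

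Take $K^\circ=\operatorname{diag}(\mu_1,L_1)$ and $Y^\circ=-\operatorname{diag}(\mu_2,L_2)$, and choose $v,w$ with $q(K^\circ)v=p(Y^\circ)w=(1,1)^T$. Lemma 2 gives a witness at level $\rho$.

(b) Only the lower bound needs proof. Let block $0$ consist of $x,v_1,\dots,v_d$, with the equations $u_j-x=0$ for $j=1,\dots,d$ and $\sum_jv_j=0$. Let block $j$ have the equation $v_j-A_ju_j=b_j$. This is a nonsingular system (2.2), and its component $x$ solves $(\sum_jA_j)x=-\sum_jb_j$. Direct sums have the same form after reordering block $0$.

Put $\omega_j=(L_j-\mu_j)/(\kappa-1)$ and $\beta_j=\omega_j-\mu_j$. Then $\sum_j\beta_j=0$. Let $x$ be a unit vector in $\mathbb R^3$. By the assumption on the lengths, there are vectors $h_j\perp x$ with $\|h_j\|=\sqrt\kappa\,\omega_j$ and $\sum_jh_j=0$. The vectors $u_j=x$ and $v_j=h_j-\beta_jx$ satisfy the equations of block $0$.

Take

$$
p_j(z)=z+\beta_j+\sqrt\kappa\,\omega_j,\qquad q_j(z)=z+\beta_j-\sqrt\kappa\,\omega_j.
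$$

Then $p_j[u]$ and $q_j[u]$ equal $h_j\pm\sqrt\kappa\,\omega_jx$, so they are orthogonal and have equal lengths. For $A_j^\circ=\operatorname{diag}(\mu_j,L_j)$ we have

$$
q_j(A_j^\circ)p_j(A_j^\circ)^{-1}=\operatorname{diag}(-\rho,\rho).
$$

Apply Lemma 2 with $p_j(A_j^\circ)w_j=(1,1)^T$, and then Theorem 2 with the seminorm $\|x\|$. ∎

If the two matrices in part (a) commute, optimally varied shifts give the error bound $4\exp(-\pi^2k/\ln(16\kappa))$; see [2]. Theorem 7 shows that without commutativity no method retains any of this gain in the worst-case factor.

## 6. Concluding remarks

For hidden blocks that range independently over unitarily invariant classes with closed Gram cones, the best factor $\rho<1$ of a stationary Peaceman–Rachford iteration is the best factor of every method. This gives the exact worst-case factors for the HSS splitting, for noncommuting alternating direction splittings and for saddle point problems.

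These are statements about classes, and Krylov acceleration can still help greatly on an individual problem. A better guarantee must use the entries of a hidden matrix or a relation between the parts, such as approximate commutativity. Theorem 5 settles one such relation, a bound on the Schur complement. When several matrices are hidden, we count rounds in which all of them may be queried. The exact number of sequential queries in that case is not determined here.
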